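\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LH}{\mathcal{L}(\mathcal{H})}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Radial kernels of non-Euclidean norms and universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that if a norm $N$ on $\R^m$ is not Euclidean, then every nonconstant continuous positive definite kernel $f(N(x-y))$ is universal. No smoothness of $N$ and no decay of $f$ is assumed. Since Euclidean norms do have nonconstant radial kernels that are not universal, this characterizes them. It follows that, for operator valued mixtures of radial kernels, universality of the scalar valued projections implies universality exactly when the norm is not Euclidean. For the $\ell_1$ norm this covers all operator valued radial kernels. For the hexagonal norm we construct a trace class valued kernel which shows that the restriction to mixtures cannot be removed in general.
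\end{abstract}

\maketitle
\tableofcontents

\section{\textbf{Introduction}}

Positive definite kernels that depend only on a distance go back to Schoenberg \cite{Sch}, and are now standard tools in interpolation, spatial statistics and learning theory. Such a kernel can interpolate arbitrary data when it is strictly positive definite. It is \textbf{universal} when its Reproducing Kernel Hilbert Space (RKHS) approximates every continuous function on compact sets \cite{MXZ}. Both notions make sense for kernels $K$ whose values are operators on a Hilbert space \cite{Cap}, \cite{Car}, and one would like to read them off the \textbf{scalar valued projections} $\langle K(x,y)v,v\rangle$.

For the Euclidean norm on $\R^m$, $m\geq2$, a continuous positive definite radial kernel is strictly positive definite as soon as its projections are nonconstant \cite{Sun}, \cite{GM}. Guella \cite{G} showed that universality has two defects in comparison:
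\begin{enumerate}
\item[$\circ$] The kernel $\Omega_m(|x-y|)$, given by the Fourier transform of the uniform probability on the unit sphere, is strictly positive definite and not universal \cite[Lemma 3.11]{G}.
\item[$\circ$] A matrix valued radial kernel can have universal projections without being universal \cite[Example 3.5]{G}.
\end{enumerate}
For trace class valued kernels he also showed that both defects disappear under stronger positivity assumptions: positive definiteness in all dimensions, multiple monotonicity, or positive definiteness in one more dimension \cite[Theorems 3.9, 3.10, 3.12]{G}. Counterexamples concerning the projections of other families of kernels are given in \cite{G2}.

We ask whether these defects come from radiality or from the Euclidean norm. That is, for which norms $N$ do they occur among the kernels $F(N(x-y))$?

Positive definite functions of a norm have a long history. They are the characteristic functions of Eaton's multidimensional versions, also called pseudo-isotropic distributions \cite{Ea}, \cite{Mi}. Nonconstant ones exist for every normed plane and every finite dimensional subspace of $L_p$, $0<p\leq2$, and they exist only if the space embeds in $L_0$ \cite{Ko}. They are completely described for the norms $\ell_2$ \cite{Sch} and $\ell_1$ \cite{CKS}, and partially for $\ell_p$, $0<p<2$ \cite{Gn}. The universality results we know of need additional information on the kernel, such as integrability or a spectral measure with large support \cite{MXZ}, \cite{SFL}, or a completely monotone profile together with a norm of strong negative type \cite{ZGD}. The difficulty lies with profiles that oscillate and decay slowly, as $\Omega_m$ does.

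In Section \ref{scalar} we show that the first defect occurs only for Euclidean norms. The main result is Theorem \ref{support}: for any other norm, the spectral measure of a nonconstant radial kernel cannot be carried by the zeros of a nonzero real analytic function. In Section \ref{operator} we turn to the second defect. Among mixtures of scalar kernels, which is the construction studied in \cite{G} and which produces every Euclidean radial kernel, it also occurs only for Euclidean norms. Beyond mixtures the answer depends on the norm: the defect is absent when the unit ball is a square and present when it is a regular hexagon.

The study of a norm through the Fourier transforms of its complex powers is due to Koldobsky \cite{KoB}, and the use of moments of one dimensional marginals is classical in this subject \cite{Mi}. We combine these with a standard fact on WKB states and with almost periodicity. A rigidity theorem in a similar spirit is that of Boman \cite{Bo}, in which a Radon transform carried by the tangent planes of a convex body forces an ellipsoid.

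Notation is fixed in Section \ref{defs}, and the proofs are collected in Section \ref{proofs}. Appendix \ref{app} contains the facts from harmonic analysis that we use.

\section{\textbf{Definitions}}\label{defs}

Throughout, $m\geq2$ and $\HH$ is a nonzero separable complex Hilbert space. We write $|x|$ for the usual norm of $\R^m$, $S$ for its unit sphere, and $x'=x/|x|$. A norm $N$ is \textbf{Euclidean} if $N^2$ is a quadratic form. This holds if and only if it holds for the dual norm
\[
h(\xi):=\sup\{x\cdot\xi:\ N(x)\leq1\}.
\]

A kernel $K:\R^m\times\R^m\to\LH$ is \textbf{positive definite} if $\sum_{i,j}\langle K(x_i,x_j)v_j,v_i\rangle\geq0$ for all finite families of distinct points $x_i$ and vectors $v_i$. It is \textbf{strictly positive definite} if equality forces all $v_i=0$. Let $\Phi(N,\HH)$ be the set of weakly continuous $F:[0,\infty)\to\LH$ for which
\[
K_F(x,y):=F(N(x-y))
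\]
is positive definite. Put $\Phi(N):=\Phi(N,\C)$ and $F_v(t):=\langle F(t)v,v\rangle$. Positive definiteness makes $K_F$ bounded and strongly continuous, so its RKHS consists of continuous functions \cite{Car}.

\begin{defn}
The kernel $K_F$ is\\
$\circ$ \textbf{universal} if the restriction of its RKHS to each compact set $\mathcal A$ is dense in $C(\mathcal A,\HH)$;\\
$\circ$ \textbf{$C_0$-universal} if its RKHS is a dense subspace of $C_0(\R^m,\HH)$;\\
$\circ$ \textbf{projectively universal} (\textbf{projectively $C_0$-universal}) if $K_{F_v}$ is universal ($C_0$-universal) for all $v\neq0$.
\end{defn}

Every $\HH$ valued measure of bounded variation has the form $d\eta=\Psi\,d\nu$, with $\nu$ finite and nonnegative and $\Psi$ Bochner integrable. Its \textbf{energy} is
\[
\mathcal E_F(\eta):=\iint\langle K_F(x,y)\Psi(y),\Psi(x)\rangle\,d\nu(x)\,d\nu(y).
\]
We use the following criterion from \cite[Theorem 3.3]{G}, which builds on \cite{Cap} and \cite{SFL}.

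\begin{thm}\label{crit}
For $F\in\Phi(N,\HH)$, the kernel $K_F$ is universal if and only if $\mathcal E_F(\eta)>0$ for every nonzero $\eta$ of compact support. If the RKHS lies in $C_0(\R^m,\HH)$, then $K_F$ is $C_0$-universal if and only if $\mathcal E_F(\eta)>0$ for every nonzero $\eta$.
\end{thm}

By Bochner's Theorem, each $f\in\Phi(N)$ has a \textbf{spectral measure} $\sigma$, which is finite, nonnegative and even. With $\widehat\eta(\xi):=\int e^{-ix\cdot\xi}d\eta(x)$, it satisfies
\begin{equation}\label{bochner}
f(N(x))=\int e^{ix\cdot\xi}\,d\sigma(\xi),\qquad \mathcal E_f(\eta)=\int|\widehat\eta|^2\,d\sigma .
\end{equation}
The function $f$ is constant exactly when $\sigma(\R^m\setminus\{0\})=0$.

\section{\textbf{Scalar valued radial kernels}}\label{scalar}

We first state a rigidity theorem for spectral measures, and then its consequences for universality.

\subsection{\textbf{The support of the spectral measure}}

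For the norm $|\cdot|$, the spectral measure may sit on one sphere or on a discrete family of spheres. It is well known that no other norm, up to a linear change of variables, admits a nonconstant $f$ with compactly supported spectral measure, because $\int(x\cdot\xi)^2d\sigma$ is a multiple of $N(x)^2$ whenever it is finite. That argument says nothing about a measure with heavy tails, spread over unbounded or infinitely many hypersurfaces. The next theorem excludes these as well, when they form an analytic set.

\begin{thm}\label{support}
Let $N$ be a norm on $\R^m$ and let $f\in\Phi(N)$ be nonconstant. If a real analytic function $E:\R^m\to\C$, not identically zero, vanishes on the support of the spectral measure of $f$, then $N$ is Euclidean.
\end{thm}

\subsection{\textbf{Characterization}}

The Fourier transform of a compactly supported measure is analytic, so Theorem \ref{support} settles the question about the first defect.

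\begin{thm}\label{main}
For a norm $N$ on $\R^m$, the following are equivalent.
\begin{enumerate}
\item[(i)] $N$ is not Euclidean.
\item[(ii)] $K_f$ is universal for every nonconstant $f\in\Phi(N)$.
\item[(iii)] Every strictly positive definite kernel $K_f$, $f\in\Phi(N)$, is universal.
\end{enumerate}
When they hold, $\mathcal E_f(\eta)>0$ for every nonconstant $f\in\Phi(N)$ and every nonzero complex measure $\eta$ such that $\int e^{\epsilon|x|}d|\eta|<\infty$ for some $\epsilon>0$.
\end{thm}

Statement (ii) also holds for the quasi-norms $\ell_p$, $0<p<1$; see Remark \ref{quasi}.

Universality cannot be replaced by $C_0$-universality. To see this we recall the theorem of Cambanis, Keener and Simons \cite{CKS}. Let $U$ be uniformly distributed on $S$, and let $D$ be independent of $U$, with the Dirichlet distribution of parameters $(\frac12,\dots,\frac12)$. Then $(U_j/\sqrt{D_j})_{j=1}^m$ has a characteristic function of the form $f_*(\|x\|_1)$, and the elements of $\Phi(\|\cdot\|_1)$ are precisely the functions
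\begin{equation}\label{cks}
f(t)=\int_{[0,\infty)}f_*(rt)\,d\lambda(r),
\end{equation}
with $\lambda$ finite and nonnegative. The spectral measure of $f_*$ gives no mass to $(-1,1)^m$, because $\sum U_j^2=\sum D_j$. Hence $K_{f_*}$ is not $C_0$-universal.

\section{\textbf{Operator valued radial kernels}}\label{operator}

If $N$ is not Euclidean, Theorem \ref{main} says that $K_F$ is projectively universal exactly when $F_v$ is nonconstant for all $v\ne0$. We now study when this implies that $K_F$ is universal.

\subsection{\textbf{Mixtures}}

\begin{defn}
A function $F:[0,\infty)\to\LH$ is a \textbf{mixture} for the norm $N$ if
\[
F_v(t)=\int_\Omega f_w(t)\,d\Lambda_v(w),\qquad v\in\HH,\quad t\geq0.
\]
Here $(\Omega,\mathscr B)$ is a measurable space, $f_w\in\Phi(N)$, $f_w(0)\leq1$, $w\mapsto f_w(t)$ is measurable for each $t$, and $\Lambda:\mathscr B\to\LH$ is such that each $\Lambda_v:=\langle\Lambda(\cdot)v,v\rangle$ is a nonnegative measure.
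\end{defn}

The passage from scalar kernels to mixtures follows \cite[Theorem 3.7]{G}. A dilation of $\Lambda$ replaces the Radon-Nikod\'ym hypothesis made there.

\begin{thm}\label{mix}
Let $N$ be a non-Euclidean norm and let $F$ be a mixture for $N$. Then $F\in\Phi(N,\HH)$, and the following are equivalent.
\begin{enumerate}
\item[(i)] $K_F$ is strictly positive definite.
\item[(ii)] $K_F$ is universal.
\item[(iii)] $K_F$ is projectively universal.
\item[(iv)] $F_v$ is nonconstant for all $v\neq0$.
\end{enumerate}
\end{thm}

\begin{cor}\label{mixcor}
A norm is Euclidean if and only if it has a mixture whose kernel is projectively universal and not universal.
\end{cor}

\subsection{\textbf{The square and the hexagon}}

For the $\ell_1$ norm, every operator valued radial kernel is covered.

\begin{thm}\label{l1}
Every $F\in\Phi(\|\cdot\|_1,\HH)$ is a mixture. Hence the four statements of Theorem \ref{mix} are equivalent for all such $F$, in every dimension $m\geq2$.
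\end{thm}

One might expect the same equivalences for all non-Euclidean norms. They already fail when the square is replaced by an affinely regular hexagon.

\begin{thm}\label{hex}
Let $N(x)=\max\{|x_1|,|x_2|,|x_1-x_2|\}$ on $\R^2$. There are $\HH$ and $F\in\Phi(N,\HH)$, with $F(0)$ of trace class, such that $K_F$ is strictly positive definite and projectively $C_0$-universal, but not universal. In particular, $F$ is not a mixture.
\end{thm}

The space $\HH$ in this example is infinite dimensional. We do not know whether a matrix valued example exists, and we do not classify the norms for which the equivalences hold on all of $\Phi(N,\HH)$.

\section{\textbf{Proofs}}\label{proofs}

\subsection{\textbf{Section \ref{scalar}}}

We use the operators $T_s$ and $C_p$ of Appendix \ref{app}, and write $\|\cdot\|_2$ for the norm of $L^2(S)$. For real $\tau$ define
\[
u_\tau:=T_{-m/2+i\tau}\big(N^{-m/2+i\tau}|_S\big)\in L^2(S).
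\]
These operators are unitary, so $V:=\|u_\tau\|_2>0$ does not depend on $\tau$. The next lemma replaces the method of stationary phase, and needs no regularity of the norm.

\begin{lem}\label{asym}
For every real $t$,
\[
\lim_{\lambda\to+\infty}\int_\lambda^{\lambda+1}\|h^{it}u_{\tau+t}-\lambda^{it}u_\tau\|_2^2\,d\tau=0 .
\]
\end{lem}

\begin{proof}
Let
\[
g_\lambda(x):=\frac1{\sqrt{2\pi}}\int_\lambda^{\lambda+1}N(x)^{-m/2+i\tau}d\tau=g_0(x)\,e^{i\lambda\log N(x)} .
\]
By \eqref{mellin}, $g_\lambda\in L^2(\R^m)$ and
\[
\mathcal Fg_\lambda(\xi)=\frac1{\sqrt{2\pi}}\int_\lambda^{\lambda+1}|\xi|^{-m/2-i\tau}u_\tau(\xi')\,d\tau .
\]
Put $b(\xi):=h(\xi)^{-it}$ for $\xi\neq0$. A norm is differentiable almost everywhere, and $h(\nabla N)=1$ wherever it is differentiable. Thus $b(\nabla\log N)=N^{it}$ almost everywhere. Since $N^{it}g_\lambda=g_{\lambda+t}$, Lemma \ref{wkb} shows that $b(\cdot/\lambda)\mathcal Fg_\lambda-\mathcal Fg_{\lambda+t}$ tends to $0$ in $L^2(\R^m)$. This function equals
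\[
\frac{|\xi|^{-it}}{\sqrt{2\pi}}\int_\lambda^{\lambda+1}|\xi|^{-m/2-i\tau}\big(\lambda^{it}h^{-it}u_\tau-u_{\tau+t}\big)(\xi')\,d\tau .
\]
By Plancherel's Theorem in the variable $\log|\xi|$, its squared norm is the integral in the statement.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{support}}]
Subtracting a constant from $f$, we may assume that $\sigma(\{0\})=0$ and $\sigma\neq0$. The plan is to show that, when lengths are measured by $h$, almost all rays carry proportional parts of $\sigma$.

\emph{Step 1: an identity on the imaginary axis.} For $x\neq0$, the image of $\sigma$ under $\xi\mapsto x\cdot\xi/N(x)$ has Fourier transform $f(|t|)$. So it is a measure $\mu$ on $\R$ that does not depend on $x$. In particular $\mu(\{0\})=\sigma(x^\perp)$ for all $x\in S$, and integration over $x$ gives $\mu(\{0\})=0$. Therefore, for real $\tau$,
\[
\int|x\cdot\xi|^{i\tau}d\sigma(\xi)=\zeta(\tau)N(x)^{i\tau},\qquad \zeta(\tau):=\int|t|^{i\tau}d\mu(t),
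\]
where $\zeta$ is continuous and $\zeta(0)>0$. For even $\phi\in C^\infty(S)$ put
\[
M_\phi(s):=\int|\xi|^s\phi(\xi')\,d\sigma(\xi),\qquad A_\phi(s):=\int_SN^s\,T_s\phi\,d\theta .
\]
The function $A_\phi$ is meromorphic in $\C$, with poles only in $\{-m,-m-2,\dots\}$. Multiply the identity above by $T_{i\tau}\phi(x)$ and integrate over $x\in S$. By \eqref{cosine},
\begin{equation}\label{axis}
\gamma(i\tau)M_\phi(i\tau)=\zeta(\tau)A_\phi(i\tau),\qquad\tau\in\R\setminus\{0\},
\end{equation}
and $\gamma(i\tau)\neq0$.

\emph{Step 2: continuation to the left half plane.} Let $E_0$ be the first nonzero homogeneous term in the Taylor series of $E$ at the origin, and let $W:=\{\theta\in S:E_0(\theta)\neq0\}$. This is a symmetric open set of full measure. Let $\mathcal D$ be the space of even smooth functions with compact support in $W$. It is dense in the even part of $L^2(S)$.

For $\phi\in\mathcal D$ there is $\epsilon>0$ such that $E(r\theta)\ne0$ whenever $0<r<\epsilon$ and $\theta\in\operatorname{supp}\phi$. So only the set $|\xi|\geq\epsilon$ contributes to $M_\phi$, and $M_\phi$ is holomorphic for $\re s<0$ and continuous for $\re s\leq0$. If $\phi,\psi\in\mathcal D$, then $M_\phi A_\psi-M_\psi A_\phi$ vanishes on the imaginary axis by \eqref{axis}. The reflection principle gives
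\begin{equation}\label{cross}
M_\phi(s)A_\psi(s)=M_\psi(s)A_\phi(s),\qquad\re s<0,
\end{equation}
away from the poles.

The cone $\widetilde W:=\{\xi\neq0:\xi'\in W\}$ has positive $\sigma$ measure. Otherwise all $M_\phi$, $\phi\in\mathcal D$, would vanish, and \eqref{axis} for small $\tau$ would give $A_\phi\equiv0$. This is impossible, because
\begin{equation}\label{pair}
A_\phi(-m/2+i\tau)=\int_Su_\tau\phi\,d\theta
\end{equation}
and $u_\tau$ is even and nonzero.

\emph{Step 3: disintegration along rays.} By \eqref{pair}, for each $\tau$ there is $\psi\in\mathcal D$ with $A_\psi(-m/2+i\tau)\neq0$. So \eqref{cross} provides a number $a(\tau)$ such that
\begin{equation}\label{line}
M_\phi(-m/2+i\tau)=a(\tau)\int_Su_\tau\phi\,d\theta,\qquad\phi\in\mathcal D .
\end{equation}
Let $\widetilde\sigma$ be the restriction of $|\xi|^{-m/2}\sigma$ to $\widetilde W$. It is even, so \eqref{line} with $\tau=0$ says that its image under $\xi\mapsto\xi'$ has the density $\kappa:=a(0)u_0$. Thus $\kappa$ is a nonzero nonnegative element of $L^2(S)$, and $\widetilde\sigma$ is finite.

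Disintegrate the image of $\widetilde\sigma$ under $\xi\mapsto(h(\xi),\xi')$ as $d\rho_\theta(r)\,d\theta$, where $\rho_\theta$ is a nonnegative measure on $(0,\infty)$ of mass $\kappa(\theta)$. Put
\[
\chi_\theta(\tau):=\int r^{i\tau}d\rho_\theta(r),\qquad y_\tau:=h^{i\tau}u_\tau .
\]
Since $|\xi|=r/h(\theta)$ in these coordinates, \eqref{line} says that for every $\tau$
\begin{equation}\label{chi}
\chi_\theta(\tau)=a(\tau)\,y_\tau(\theta)\qquad\text{for almost every }\theta .
\end{equation}
Positivity gives $|\chi_\theta(\tau)|\leq\kappa(\theta)$. Taking norms in $L^2(S)$, we obtain
\begin{equation}\label{bound}
|a(\tau)|\leq|a(0)| .
\end{equation}
For $\theta\in W$ the analytic function $r\mapsto E(r\theta)$ is not identically zero, so it has countably many zeros. Hence $\rho_\theta$ is purely atomic for almost every $\theta$.

\emph{Step 4: the measures $\rho_\theta$ are proportional.} Fix a real $t$ and let
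\[
\Delta(\tau,\theta,\vartheta):=\chi_\theta(\tau+t)\chi_\vartheta(\tau)-\chi_\vartheta(\tau+t)\chi_\theta(\tau).
\]
For $\lambda>0$ put $d_{\lambda,\tau}:=y_{\tau+t}-\lambda^{it}y_\tau$. By \eqref{chi},
\[
\Delta(\tau,\theta,\vartheta)=a(\tau)a(\tau+t)\big(d_{\lambda,\tau}(\theta)y_\tau(\vartheta)-d_{\lambda,\tau}(\vartheta)y_\tau(\theta)\big).
\]
By \eqref{bound} and Lemma \ref{asym}, as $\lambda\to\infty$,
\[
\int_\lambda^{\lambda+1}\!\!\iint|\Delta|^2\,d\theta\,d\vartheta\,d\tau\leq4|a(0)|^4V^2\int_\lambda^{\lambda+1}\|d_{\lambda,\tau}\|_2^2\,d\tau\longrightarrow0 .
\]
Averaging over $\lambda=1,\dots,n$ and applying Fatou's Lemma, we get
\[
\liminf_{n\to\infty}\frac1n\int_1^{n+1}|\Delta(\tau,\theta,\vartheta)|^2d\tau=0
\]
for almost every $(\theta,\vartheta)$. When $\rho_\theta$ and $\rho_\vartheta$ are purely atomic, $\Delta(\cdot,\theta,\vartheta)$ is an absolutely convergent series $\sum_jc_je^{i\omega_j\tau}$ with distinct real $\omega_j$, and these means converge to $\sum_j|c_j|^2$. So for almost every pair, $\Delta$ vanishes for \emph{all} $\tau$. At $\tau=0$ this reads
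\[
\chi_\theta(t)\kappa(\vartheta)=\chi_\vartheta(t)\kappa(\theta).
\]
Integrate in $\vartheta$, let $t$ run through the rationals, and use continuity in $t$. It follows that $\rho_\theta=\kappa(\theta)\rho$ for almost every $\theta$, where $\rho$ is the probability measure $\int\rho_\vartheta\,d\vartheta\big/\int\kappa\,d\vartheta$.

\emph{Step 5: conclusion.} For $p\geq0$ and $\phi\in\mathcal D$, Step 4 gives
\[
M_\phi(-m-p)=\int r^{-m/2-p}d\rho(r)\cdot\int_S\phi\,\kappa\,h^{m/2+p}d\theta .
\]
Fix $\psi\geq0$ in $\mathcal D$ with $\int\psi\kappa>0$. As $M_\psi(-m-p)$ is finite, the first factor is finite, and it is clearly positive. On the other hand, if $p>0$ is not an even integer, \eqref{cosine} gives
\[
\gamma(p)A_\phi(-m-p)=\int_S\phi J_p\,d\theta,\qquad J_p(\theta):=\int_S|x\cdot\theta|^pN(x)^{-m-p}dx .
\]
So \eqref{cross} becomes
\[
\int\phi\,\kappa h^{m/2+p}\cdot\int\psi J_p=\int\psi\,\kappa h^{m/2+p}\cdot\int\phi J_p ,
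\]
and this extends to all $p\geq0$ by continuity. Hence $\kappa h^{m/2+p}=c(p)J_p$ almost everywhere, with $c(p)>0$. Now $J_0$ is a positive constant and $J_2$ is a positive definite quadratic form. Dividing the case $p=2$ by the case $p=0$, we find that $h^2$ is a positive multiple of $J_2$. Thus $h$ is Euclidean, and so is $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Assume (i). If $\eta\neq0$ has an exponential moment, then $\widehat\eta$ is real analytic and not identically zero. By Theorem \ref{support} it does not vanish identically on the support of $\sigma$, so $\mathcal E_f(\eta)>0$ by \eqref{bochner}. This proves the last assertion, and (ii) follows from Theorem \ref{crit}. Clearly (ii) implies (iii). If $N$ is Euclidean, a linear change of variables makes it $|\cdot|$. Then $\Omega_m$ violates (iii), by \cite{Sun} and \cite[Lemma 3.11]{G}.
\end{proof}

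\begin{rem}\label{quasi}\upshape
Let $N$ be the $\ell_p$ quasi-norm, $0<p<1$, and put $q=p/(p-1)<0$. On the complement $O$ of the coordinate hyperplanes define $h(\xi)=(\sum_j|\xi_j|^q)^{1/q}$. For $x\in O$ we have $\nabla N(x)\in O$ and $h(\nabla N(x))=1$, so Lemma \ref{asym} holds with the same proof. If $f$ and $E$ were as in Theorem \ref{support}, Steps 1--5 with $W\cap O$ in place of $W$ would show that $h^2$ is a positive definite quadratic form on $O$. This is false, since $h$ tends to $0$ at the coordinate hyperplanes. Hence every nonconstant $f\in\Phi(N)$ again gives a universal kernel.
\end{rem}

\subsection{\textbf{Section \ref{operator}}}

\begin{proof}[\textbf{Proof of Theorem \ref{mix}}]
Weak continuity of $F$ follows from dominated convergence. Take the minimal Naimark dilation of $\Lambda$ and split it into cyclic subspaces. As $\HH$ is separable, this gives countably many finite measures $\lambda_j$ and bounded operators $V_j:\HH\to L^2(\lambda_j)$ with
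\[
\langle\Lambda(A)u,v\rangle=\sum_j\int_AV_ju\,\overline{V_jv}\,d\lambda_j,\qquad A\in\mathscr B .
\]
Let $d\eta=\Psi\,d\nu$ have compact support. The Bochner integrable map $y\mapsto V_j\Psi(y)\in L^1(\lambda_j)$ is represented by a function $\psi_j\in L^1(\nu\otimes\lambda_j)$. Put $d\eta_{j,w}:=\psi_j(\cdot,w)\,d\nu$. Since
\[
\sum_j\int|\psi_j(x,w)\psi_j(y,w)|\,d\lambda_j(w)\leq\|\Lambda(\Omega)\|\,\|\Psi(x)\|\,\|\Psi(y)\|,
\]
Fubini's Theorem gives
\[
\mathcal E_F(\eta)=\sum_j\int_\Omega\mathcal E_{f_w}(\eta_{j,w})\,d\lambda_j(w)\geq0 .
\]
Taking $\eta$ of finite support, we see that $F\in\Phi(N,\HH)$.

By Theorem \ref{crit}, (ii) implies (i) and (iii), and each of these implies (iv). Assume (iv), and let $\Omega_1$ be the measurable set of those $w$ for which $f_w$ is nonconstant. Then $\Lambda_v(\Omega_1)>0$ for all $v\neq0$. Suppose that $\mathcal E_F(\eta)=0$. By Theorem \ref{main}, $\eta_{j,w}=0$ for $\lambda_j$ almost every $w\in\Omega_1$, so $\psi_j=0$ almost everywhere on $\R^m\times\Omega_1$. Hence
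\[
\Lambda_{\Psi(y)}(\Omega_1)=\sum_j\int_{\Omega_1}|\psi_j(y,w)|^2d\lambda_j(w)=0
\]
for $\nu$ almost every $y$. So $\eta=0$, and (ii) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{mixcor}}]
One direction is Theorem \ref{mix}. For $N=|\cdot|$ we use a variant of \cite[Example 3.5]{G}:
\[
F(t)=\int_0^\infty\Omega_m(rt)\begin{pmatrix}1&r^2\\r^2&r^4\end{pmatrix}e^{-r}dr .
\]
The spectral measure of each projection has full support. If $\phi\in C_c^\infty(\R^m)$ is nonzero, the measure with density $(\sum_j\partial_j^2\phi,\phi)$ has Fourier transform $(-|\xi|^2,1)\widehat\phi(\xi)$, so its energy is zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{l1}}]
We first check that $\lambda$ is unique in \eqref{cks}. Let $Y=|U_1|/\sqrt{D_1}$. The function $f$ determines the multiplicative convolution of $\lambda$ with the law of $Y$. So it determines $\lambda(\{0\})$ and the product $\mathbb E(Y^{i\tau})\int_{(0,\infty)}r^{i\tau}d\lambda(r)$. Since $\mathbb E(Y^s)<\infty$ for $-1<s<1$, the first factor is analytic in $\tau$ and has isolated zeros. Uniqueness follows.

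Now let $\lambda_v$ be the measure that represents $F_v$. By uniqueness,
\[
\lambda_{u+v}+\lambda_{u-v}=2\lambda_u+2\lambda_v,\qquad\lambda_{cv}=|c|^2\lambda_v,
\]
and $0\leq\lambda_v(A)\leq\|F(0)\|\|v\|^2$. Hence $\lambda_v(A)=\langle\Lambda(A)v,v\rangle$ for a bounded operator $\Lambda(A)$, and $F$ is a mixture of the functions $t\mapsto f_*(rt)$.
\end{proof}

In the rest of this subsection $N$ is the norm of Theorem \ref{hex}. For almost every $\xi\in\R^2$, the numbers $|\xi_1|,|\xi_2|,|\xi_1+\xi_2|$, put in increasing order, are $b,a,s$ with $0<b\leq a$ and $s=a+b$. We set
\[
Q:=a^2+ab+b^2=\xi_1^2+\xi_1\xi_2+\xi_2^2,\qquad P:=(abs)^2=\xi_1^2\xi_2^2(\xi_1+\xi_2)^2,
\]
and $\omega(a,b):=\min(b,1)\min(a,1)^2$. The function $\omega/(abs)$ is integrable on $\R^2$, because it is bounded and its integral over $0<b\le a$ is $O(a^{-2}\log a)$ as $a\to\infty$.

The first lemma turns superadditive functions into radial kernels.

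\begin{lem}\label{hexft}
Let $H:[0,\infty)\to\R$ be Lipschitz with $H(0)=0$, and suppose that $G(\xi):=(H(s)-H(a)-H(b))/(abs)$ is integrable. Then $u(x):=\int e^{ix\cdot\xi}G(\xi)\,d\xi$ depends only on $N(x)$.
\end{lem}

\begin{proof}
Extend $H$ to an odd function. Then
\[
\xi_1\xi_2(\xi_1+\xi_2)G(\xi)=H(\xi_1+\xi_2)-H(\xi_1)-H(\xi_2),
\]
so the distribution $\partial_1\partial_2(\partial_1+\partial_2)u$ is supported on the three lines through the vertices $\pm(1,0),\pm(1,1),\pm(0,1)$ of the unit ball. Let $p,q$ be consecutive vertices. Up to sign and order, $p,q,p-q$ are $(1,0),(1,1),(0,1)$. Hence $\partial_p\partial_q\partial_{p-q}u=0$ in the open sector spanned by $p$ and $q$.

Fix $x$ in this sector and let $y:=\partial_{p-q}(u*\phi)$, where the mollifier $\phi$ has sufficiently small support. Then
\[
y(x)=y(x+Tp)+y(x+Tq)-y(x+Tp+Tq),\qquad T>0 .
\]
Since $u$ tends to $0$ at infinity, so does $y$, and therefore $y(x)=0$. Thus $\partial_{p-q}u=0$ in the sector. So $u$ is constant on each side of each hexagon $\{N=t\}$, and by continuity on the whole hexagon.
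\end{proof}

We will build a superadditive family of Hermitian forms in two stages. The first gives a finite dimensional model that is positive up to terms of higher degree. The second absorbs these terms by adding shifted and rescaled copies of the model.

Let $z=(z_1,z_2)$ and $\tilde z=(\tilde z_1,\tilde z_2)$ be variables. For a linear functional $v$ on $\C[z]$, let $z^\alpha v$ be the functional $g\mapsto v(z^\alpha g)$. A real polynomial $L(z,\tilde z)=\sum L_{\alpha\beta}z^\alpha\tilde z^\beta$ with $L_{\alpha\beta}=L_{\beta\alpha}$ is called symmetric, and defines the Hermitian form
\[
L[u,v]:=\sum L_{\alpha\beta}\,u(z^\alpha)\overline{v(z^\beta)},\qquad L[v]:=L[v,v].
\]
Let $\mathcal B:=\{0,\dots,4\}^2\setminus\{(0,0)\}$. Given $a$ and $b$, put
\[
\ell_1:=\frac{z_1-Q}{1+Q},\qquad\ell_2:=\frac{z_2-P}{1+P},
\]
\[
\Theta(v):=|v(\ell_1)|^2+|v(\ell_2)|^2,\qquad\Theta^+(v):=\sum_{\beta\in\mathcal B}\Theta(z^\beta v).
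\]

\begin{lem}\label{model}
There are constants $c_0,C_0>0$ and symmetric polynomials $H_t$, $t\geq0$, of degree at most $4$ in each variable, with $H_0=0$ and coefficients Lipschitz in $t$, such that $\Gamma=\Gamma_{a,b}:=H_{a+b}-H_a-H_b$ satisfies the following for all $0<b\leq a$.
\begin{enumerate}
\item[(i)] The coefficients of $\Gamma$ are bounded in modulus by $C_0\,\omega(a,b)$.
\item[(ii)] $\Gamma((Q,P),\tilde z)=0$ for all $\tilde z$.
\item[(iii)] $\Gamma[v]\geq\omega(a,b)\big(c_0\Theta(v)-C_0\Theta^+(v)\big)$ for all $v$.
\end{enumerate}
\end{lem}

\begin{proof}
Below, $c$ and $C$ denote positive constants independent of $a,b,v$. Put
\[
A_t:=\frac{t^7}7-(z_1+\tilde z_1)\frac{t^5}5+z_1\tilde z_1\frac{t^3}3,\qquad D_t(z):=t^2(t^2-z_1)^2-z_2 .
\]
Let $\Sigma(z_1,\tilde z_1)$ be the Taylor polynomial of degree $2$ at the origin of $A_1(1-z_1)^{-2}(1-\tilde z_1)^{-2}$. Let $g$ be the convex $C^1$ function that equals $t^7/7+t^{15}$ on $[0,1]$ and is affine on $[1,\infty)$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
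\[
H_t:=A_t+\Big(g(t)-\frac{t^7}7-\chi(t)\,t^7\Big(\Sigma\Big(\frac{z_1}{t^2},\frac{\tilde z_1}{t^2}\Big)-\frac17\Big)\Big)\frac{D_t(z)D_t(\tilde z)}{t^{12}} .
\]
Then $H_t(0,0)=g(t)$, and $H_t=A_t+t^3D_t(z)D_t(\tilde z)$ for $t\leq1$.

Give weight $2$ to $z_1,\tilde z_1$ and weight $6$ to $z_2,\tilde z_2$. By the choice of $\Sigma$, all monomials of $A_1-\Sigma\,D_1(z)D_1(\tilde z)$ have weight at least $6$. So for $t\geq2$, each coefficient of $H_t$ is a linear combination of functions $t^{7-d}$ with $d\geq6$ and $g(t)t^{-d}$ with $d\geq0$, where $d$ is even. Thus each coefficient is Lipschitz on $[0,\infty)$ and differs from a linear function by a bounded one. This bounds the coefficients of $\Gamma$ by $C\min(b,1)$, which proves (i) for $s\geq1$. For $s\leq1$, (i) follows from $\omega\leq abs\leq2\omega$ and
\begin{equation}\label{powers}
0\leq s^j-a^j-b^j\leq2j\,(abs)\,s^{j-3},\qquad j\geq3 .
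\end{equation}

For $j=3,5,7$ the quantity $s^j-a^j-b^j$ equals $3\,abs$, $5\,abs\,Q$ and $7\,abs\,Q^2$. Hence
\begin{equation}\label{cauchy}
A_s-A_a-A_b=abs\,(z_1-Q)(\tilde z_1-Q).
\end{equation}
Also $D_t(Q,P)=0$ for $t\in\{a,b,s\}$, because $Q-a^2=bs$, $Q-b^2=as$ and $s^2-Q=ab$. This proves (ii).

We prove (iii) first for small $s\leq 1$. Write
\[
X=v(z_1-Q),\qquad Y=v(z_2-P),\qquad Z=v(z_1(z_1-Q)).
\]
For $t\in\{a,b,s\}$, subtracting $D_t(Q,P)=0$ gives $v(D_t)=-Y+t^2(Z+QX)-2t^4X$. Expanding $t^3|v(D_t)|^2$ in powers of $t$, and using \eqref{powers} and \eqref{cauchy}, we get
\[
\Gamma[v]\geq abs\,\Big(|X|^2+3|Y|^2-Cs^2\big(|X|^2+|Y|^2+|Z|^2\big)\Big).
\]
Here $\Theta(v)\leq|X|^2+|Y|^2$ and $|Z|^2\leq4\Theta^+(v)$. So there is $\epsilon\in(0,1)$ such that (iii) holds for $s\leq\epsilon$.

Now let $s\geq\epsilon$. We claim that
\begin{equation}\label{bilinear}
|\Gamma[u,v]|\leq C\omega\,\big(\Theta(u)+\Theta^+(u)\big)^{1/2}\big(\Theta(v)+\Theta^+(v)\big)^{1/2}.
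\end{equation}
Let $\mathcal P_j$ be the space of real polynomials in $z_j$ of degree at most $4$, with the monomials as an orthonormal basis, and let $I_j\subset\mathcal P_j$ be the hyperplane of multiples of $\ell_j$. Since $\ell_j=(1-\mu)z_j-\mu$ with $\mu\in[0,1]$, compactness shows that division by $\ell_j$ is uniformly bounded on $I_j$. The elements of $\mathcal P_1\otimes\mathcal P_2$ that vanish at $(Q,P)$ form the space $I=(I_1\otimes\mathcal P_2)\oplus(I_1^\perp\otimes I_2)$. So every unit vector of $I$ is $\ell_1g_1+\ell_2g_2$, with $g_1,g_2\in\mathcal P_1\otimes\mathcal P_2$ of norm at most $C$. By (ii) and symmetry, $\Gamma\in I\otimes I$. Expanding $\Gamma$ in an orthonormal basis of $I$ and using (i) gives \eqref{bilinear}.

Let $\delta$ be evaluation at $z=0$, so that $\Theta(\delta)\leq2$ and $z^\beta\delta=0$ for $\beta\in\mathcal B$. As $g'$ is nondecreasing and $a\geq\epsilon/2$,
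\[
\Gamma[\delta]=\int_0^b\big(g'(a+t)-g'(t)\big)dt\geq\min(b,\tfrac\epsilon4)\big(g'(\tfrac\epsilon2)-g'(\tfrac\epsilon4)\big)\geq c\,\omega .
\]
Since $Q\geq3\epsilon^2/4$, we have $|\ell_1(0)|\geq c$. So we can write $v=\lambda\delta+u$ with $\lambda\in\C$ and $u(\ell_1)=0$. Computing $u(\ell_1\ell_2)$ in two ways gives
\[
\ell_1(0)\,u(\ell_2)+\frac{v(z_1\ell_2)}{1+Q}=\frac{v(z_2\ell_1)}{1+P}.
\]
Therefore $\Theta(u)\leq C\Theta^+(v)$, while $\Theta^+(u)=\Theta^+(v)$. By \eqref{bilinear},
\[
\Gamma[v]\geq\omega\big(c|\lambda|^2-C|\lambda|\Theta^+(v)^{1/2}-C\Theta^+(v)\big)\geq\omega\big(\tfrac c2|\lambda|^2-C'\Theta^+(v)\big).
\]
Finally $\Theta(v)\leq4|\lambda|^2+C\Theta^+(v)$, and (iii) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{hex}}]
\emph{Rescaling.} For $R\geq1$ let $v_R$ be the functional $g\mapsto v\big(g(z_1/R^2,z_2/R^6)\big)$, and put
\[
\Gamma^R[v]:=\Gamma_{a/R,b/R}[v_R],\qquad
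\Xi_R(v):=\omega\Big(\frac aR,\frac bR\Big)\Big(\frac{|v(z_1-Q)|^2}{(R^2+Q)^2}+\frac{|v(z_2-P)|^2}{(R^6+P)^2}\Big).
\]
With $|\beta|=\beta_1+\beta_2$, Lemma \ref{model} gives
\begin{align}
|\Gamma^R[v]|&\leq C\,\omega\Big(\frac aR,\frac bR\Big)\sum_{\beta\in\mathcal B\cup\{0\}}R^{-4|\beta|}|v(z^\beta)|^2,\label{up}\\
\Gamma^R[v]&\geq c_0\,\Xi_R(v)-C_0\sum_{\beta\in\mathcal B}R^{-4|\beta|}\,\Xi_R(z^\beta v).\label{low}
\end{align}
Directly from the definition, $\Xi_R\leq2^{15}\Xi_{2R}$, and $\Xi_R(v)$ also satisfies the bound \eqref{up}.

Let $R_d:=2^dR_0$ and $k_d:=R_0^{-d}2^{-d(d-1)/2}$ for $d\geq0$, where $R_0\geq1$ will be fixed below. Then $k_{d+1}=k_d/R_d$, and so
\begin{equation}\label{weights}
k_dR_d^{-4j}\leq2^{28}R_0^{-3}\,k_{d+j},\qquad1\leq j\leq8 .
\end{equation}

\emph{The kernel.} Let $\HH$ be the Hilbert space of functionals $v$ with
\[
\|v\|^2:=\sum_{\alpha\in\mathbb Z_+^2}k_{|\alpha|}|v(z^\alpha)|^2<\infty,
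\]
and define
\[
G(\xi)[v]:=\frac1{abs}\sum_{\alpha\in\mathbb Z_+^2}k_{|\alpha|}\,\Gamma^{R_{|\alpha|}}[z^\alpha v].
\]
By \eqref{up} and \eqref{weights}, this is a bounded Hermitian form on $\HH$. The integral of $\omega(a/R,b/R)/(abs)$ over $\R^2$ is a constant times $1/R$. Hence the series converges absolutely in $L^1(\R^2)$, and
\begin{equation}\label{mass}
\int|G(\xi)[v]|\,d\xi\leq C\sum_\alpha2^{-|\alpha|}k_{|\alpha|}|v(z^\alpha)|^2 .
\end{equation}
Apply \eqref{low} to each term of the series. By \eqref{weights}, the negative term with indices $(\alpha,\beta)$ is at most
\[
2^{148}C_0R_0^{-3}\,k_{|\alpha+\beta|}\,\Xi_{R_{|\alpha+\beta|}}(z^{\alpha+\beta}v)
\]
in modulus, and each index $\alpha+\beta$ occurs at most $24$ times. All the sums involved converge. So, for $R_0$ large enough,
\begin{equation}\label{pos}
G(\xi)[v]\geq\frac{c_0}{2\,abs}\sum_\alpha k_{|\alpha|}\,\Xi_{R_{|\alpha|}}(z^\alpha v)\geq0 .
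\end{equation}
By Lemma \ref{hexft}, applied term by term, the formula
\[
F_v(N(x))=\int e^{ix\cdot\xi}\,G(\xi)[v]\,d\xi
\]
defines a weakly continuous function $F:[0,\infty)\to\LH$. The Cauchy-Schwarz inequality gives $\int|G(\xi)[u,v]|\,d\xi\leq C\|u\|\|v\|$, so by Fubini's Theorem
\begin{equation}\label{energy}
\mathcal E_F(\eta)=\int G(\xi)[\widehat\eta(\xi)]\,d\xi\geq0 .
\end{equation}
Thus $F\in\Phi(N,\HH)$. By \eqref{mass}, the trace of $F(0)$ is at most $C\sum_\alpha2^{-|\alpha|}<\infty$.

\emph{Its properties.} Let $e_\xi\in\HH$ be evaluation at $(Q(\xi),P(\xi))$. Lemma \ref{model}(ii) gives $G(\xi)[e_\xi]=0$. Conversely, if $G(\xi)[v]=0$, then by \eqref{pos} the functional $v$ vanishes on the ideal generated by $z_1-Q$ and $z_2-P$. So the null space of $G(\xi)$ is exactly $\C e_\xi$.

Evaluations at distinct points are linearly independent, and the level sets of $Q$ have measure zero. Therefore, on any given finite dimensional subspace of $\HH$, the form $G(\xi)$ is positive definite for almost every $\xi$. If $\eta\neq0$ has finite support, $\widehat\eta$ takes values in such a subspace, and \eqref{energy} gives $\mathcal E_F(\eta)>0$. So $K_F$ is strictly positive definite. Likewise, for $v\neq0$ the function $F_v$ has an integrable spectral density that is positive almost everywhere. Hence $F_v$ vanishes at infinity, and $K_{F_v}$ is $C_0$-universal by Theorem \ref{crit}.

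Finally, choose a nonzero $\phi\in C_c^\infty(\R^2)$ whose derivatives of order $n$ are bounded by $C^{n+1}(n!)^2$ for all $n$; see \cite[Theorem 1.3.5]{Ho}. Define a functional $\Psi(x)$ by
\[
\Psi(x)(z^\alpha):=Q(-i\partial)^{\alpha_1}P(-i\partial)^{\alpha_2}\phi(x).
\]
For $|\alpha|=d$ this is bounded by $C^{d+1}((6d)!)^2$, with a larger $C$, while $k_d\leq2^{-d(d-1)/2}$. So $\Psi$ is a nonzero continuous function from $\R^2$ to $\HH$ with compact support. The measure $d\eta=\Psi\,dx$ has $\widehat\eta(\xi)=\widehat\phi(\xi)e_\xi$, so $\mathcal E_F(\eta)=0$ by \eqref{energy}. Thus $K_F$ is not universal, and by Theorem \ref{mix} the function $F$ is not a mixture.
\end{proof}

\appendix
\section{\textbf{Homogeneous functions and the Fourier transform}}\label{app}

Let $\mathcal F$ be the unitary Fourier transform on $L^2(\R^m)$. For $s\in\C$, let $T_s$ be the operator on even functions on $S$ that multiplies the spherical harmonics of even degree $k$ by
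\[
t_k(s):=(-1)^{k/2}\,2^{s+m/2}\,\frac{\Gamma((k+m+s)/2)}{\Gamma((k-s)/2)},
\]
where $\Gamma$ now denotes Euler's function. These numbers grow at most polynomially in $k$, locally uniformly in $s$. So for even $\phi\in C^\infty(S)$, the map $s\mapsto T_s\phi\in C(S)$ is meromorphic, with poles only in $\{-m,-m-2,\dots\}$. The operators are symmetric for the pairing $\int_S\phi\psi$, they satisfy $T_sT_{-m-s}=I$, and they are unitary when $\re s=-m/2$. We use two classical formulas.

$\circ$ \textbf{The cosine transform} (see \cite{Ru}, \cite{KoB}). For $\re p>-1$ let $C_p\phi(x):=\int_S|x\cdot\theta|^p\phi(\theta)\,d\theta$. If $p\notin\{0,2,4,\dots\}$, then on even smooth functions
\begin{equation}\label{cosine}
C_p=\gamma(p)\,T_{-m-p},\qquad C_pT_p=\gamma(p)I,
\end{equation}
where
\[
\gamma(p):=2^{p+1+m/2}\pi^{(m-1)/2}\,\frac{\Gamma((p+1)/2)}{\Gamma(-p/2)}\neq0 .
\]

$\circ$ \textbf{The Mellin form of the Fourier transform} (see \cite[Chapter IV]{SW}, \cite{Ya}). Let $\phi_\tau$ be even functions on $S$, measurable in $\tau$, with $\int_\R\|\phi_\tau\|_2^2\,d\tau<\infty$. Then $g(x):=(2\pi)^{-1/2}\int_\R|x|^{-m/2+i\tau}\phi_\tau(x')\,d\tau$ satisfies
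\begin{equation}\label{mellin}
\|g\|_{L^2}^2=\int_\R\|\phi_\tau\|_2^2\,d\tau,\qquad
\mathcal Fg(\xi)=\frac1{\sqrt{2\pi}}\int_\R|\xi|^{-m/2-i\tau}\,(T_{-m/2+i\tau}\phi_\tau)(\xi')\,d\tau .
\end{equation}

The last fact is the frequency localization of WKB states, standard for smooth phases \cite[Chapter 5]{Zw}. We give a proof because our phase is not smooth.

\begin{lem}\label{wkb}
Let $O\subset\R^m$ be open, and let $\varphi$ be a real measurable function on $\R^m$, differentiable almost everywhere, with $\nabla\varphi\in O$ almost everywhere. Let $g\in L^2(\R^m)$ and $g_\lambda:=ge^{i\lambda\varphi}$. If $b$ is a bounded Borel function that is continuous on $O$, then
\[
\lim_{\lambda\to+\infty}\big\|b(\cdot/\lambda)\mathcal Fg_\lambda-\mathcal F\big(b(\nabla\varphi)g_\lambda\big)\big\|_{L^2}=0 .
\]
\end{lem}

\begin{proof}
For $b(\xi)=e^{iy\cdot\xi}$ the multiplier $b(\cdot/\lambda)$ acts as translation by $y/\lambda$, so the norm is at most
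\[
\|g(\cdot+y/\lambda)-g\|_{L^2}+\big\|g\,\big(e^{i\lambda(\varphi(\cdot+y/\lambda)-\varphi)}-e^{iy\cdot\nabla\varphi}\big)\big\|_{L^2}.
\]
Both terms tend to $0$, the second by dominated convergence. Integration in $y$ proves the lemma for Schwartz functions $b$, and uniform approximation extends it to $C_0(\R^m)$.

In general, given $\epsilon>0$, choose $\beta\in C_c(O)$ with $\|(1-\beta(\nabla\varphi))g\|_{L^2}<\epsilon$. The lemma holds for $b\beta$ and for $1-\beta$. The latter gives $\|(1-\beta)(\cdot/\lambda)\mathcal Fg_\lambda\|_{L^2}<\epsilon$ for large $\lambda$. So the upper limit for $b=b\beta+b(1-\beta)$ is at most $2\epsilon\sup|b|$.
\end{proof}

\end{document}
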